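\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sw}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\bar\rho}
\newcommand{\hi}{\mathrm{h}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Single-copy measurements for all quadratic quantum properties}
\author{Claude}
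\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic properties of a quantum state are easy to measure on two copies and expensive to measure one copy at a time. Du, Tang, Elben, Roth, Eisert and Liu showed that, in dimension $d$, the family $\Tr(O\rho^2)$ can be estimated from $\cO(\sqrt d)$ single copies. In this work, we extend the square-root scaling to every two-copy observable. If $\norm{W}_\infty\le1$, then $\Tr(W\rho\otimes\rho)$ can be estimated to error $\eps$ from $\cO(\sqrt{d\log d}/\eps^2)$ adaptively measured single copies. The dependence on $d$ is optimal up to $\sqrt{\log d}$, and without adaptivity $\Omega(d)$ copies can be necessary. For $\Tr(O\rho^2)$ with failure probability $\delta$, we reduce the sample complexity to $\cO(\sqrt{d\log(1/\delta)}/\eps+\log(1/\delta)/\eps^2)$. We prove that this is optimal in all three parameters for each observable of unit operator norm. This includes observables of rank one, whose complexity was left open.
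\end{abstract}

\section{Introduction}

Many quantities of interest in quantum experiments are quadratic in the state. Examples are the purity, the expectation values $\Tr(O\rho^2)$ used in virtual cooling and error mitigation~\cite{cooling,distillation}, and the acceptance probability of the product test~\cite{HM}. Each has the form $\Tr(W\rho\otimes\rho)$ for a two-copy observable $W$. When $\norm W_\infty\le1$, joint measurements on $\cO(\eps^{-2})$ pairs of copies estimate it to error $\eps$. If copies must be measured one at a time, the cost grows with the dimension $d$. At constant error, classical shadows handle any $W$ with $\cO(d)$ copies~\cite{HKP}, whereas the purity takes $\Theta(\sqrt d)$ copies~\cite{Elben,ALL,CCHL,ACQ}.

Du \emph{et al.}~\cite{Du} extended the square-root scaling from the purity to $\Tr(O\rho^2)$. Their main result, Theorem~2 of Ref.~\cite{Du}, states that for $\norm O_\infty\le1$ the observable-driven randomized measurement (ORM) protocol reaches error $\eps$ and failure probability $\delta$ with
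\begin{equation}\label{eq:ORM}
\cO\Bigl(\max\Bigl\{\frac{\sqrt d}{\eps},\frac1{\eps^2}\Bigr\}\log\bigl[\delta^{-1}\log(\eps^{-1})\bigr]\Bigr)
\end{equation}
copies. The dependence on $d$ is optimal when $\norm O_1=\Omega(d)$. They asked for extensions to $\Tr(O_1\rho O_2\rho)$ and to general multi-copy observables. They also asked whether $\Omega(\sqrt d)$ copies remain necessary when $O$ has low rank.

Several related results are now known. Ye, Liu and Deng~\cite{YLD} proved a lower bound $\Omega(\sqrt{d/\eps})$ in the range $d^{-1/2}\lesssim\eps\lesssim\norm O_1/d$, which is empty for bounded rank and large $d$. For the purity at constant $\delta$, Li, Liu, Tian, Qin and Lui~\cite{purity} improved the lower bound of Ref.~\cite{GHYZ} to the tight $\Omega(\sqrt d/\eps+\eps^{-2})$. Collision-based nonlinear estimation (CBNE)~\cite{CBNE} attains this rate for observables of bounded Frobenius norm, again at constant $\delta$. Liu~\cite{Liu} found the optimal exponent of $d$ for $\Tr(O\rho^t)$ at constant error, in the worst case over $O$. Arunachalam and Schatzki~\cite{AS} treated $|\langle\phi|O|\psi\rangle|^2$ for pure states held by two parties. All these square-root bounds use the structure of the swap operator. To our knowledge, no bound sublinear in $d$ was known for a general two-copy observable.

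In this work, we prove three theorems, summarized in Table~\ref{tab}. Theorem~\ref{thm:general} shows that no structure is needed: every bounded two-copy observable can be estimated to constant error from $\cO(\sqrt{d\log d})$ single copies. Theorem~\ref{thm:frame} improves Eq.~\eqref{eq:ORM} on its own family. It replaces $\log(1/\delta)$ by its square root in the dimension-dependent term and removes the iterated logarithm. It also covers $\Tr(A\rho B\rho)$. Theorem~\ref{thm:lower} shows that the improved bound is optimal for each $O$ separately, whatever its rank.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline\hline
 & Quantity & Sample complexity & Matching lower bound\\
\hline
Shadows~\cite{HKP} & $\Tr(W\rho\otimes\rho)$ & $\cO(d\,\ell/\eps^2)$ & ---\\
Theorem~\ref{thm:general} & $\Tr(W\rho\otimes\rho)$ & $\cO(\sqrt{d\log d}\,\ell/\eps^2)$ & in $d$, up to $\sqrt{\log d}$\\
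\hline
ORM~\cite{Du} & $\Tr(O\rho^2)$ & Eq.~\eqref{eq:ORM} & in $d$, if $\norm O_1=\Omega(d)$\\
Refs.~\cite{ALL,purity} & $\Tr(\rho^2)$ & $\cO((\sqrt d/\eps+1/\eps^2)\ell)$ & in $d$ and $\eps$\\
Theorems~\ref{thm:frame}, \ref{thm:lower} & $\Tr(O\rho^2)$ & $\cO(\sqrt{d\ell}/\eps+\ell/\eps^2)$ & in $d,\eps,\delta$, for every $O$\\
\hline\hline
\end{tabular}
\caption{Single-copy estimation for observables of unit operator norm, with $\ell=\log(1/\delta)$.}\label{tab}
\end{table}

The paper proceeds as follows. Section~\ref{sec:revisit} revisits classical shadows and adds one round of feedback. Section~\ref{sec:general} treats general two-copy observables. Section~\ref{sec:sharp} determines the complexity of $\Tr(O\rho^2)$. Section~\ref{sec:apps} gives applications, and Section~\ref{sec:outlook} lists what remains open. The longer proofs are in the appendices.

\section{Revisit: Classical shadows with one round of feedback}\label{sec:revisit}

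A \emph{single-copy protocol} measures copies of a state $\rho$ on $\C^d$, $d\ge2$, one at a time. Each POVM may depend on a random seed and on earlier outcomes. The protocol is \emph{non-adaptive} if the POVMs depend on the seed only. Throughout, $0<\eps\le1$ and $0<\delta\le1/3$. Logarithms are natural, $\norm\cdot_p$ is the Schatten norm, $\Sw$ is the swap operator, and implicit constants are universal.

For a Hermitian $V$ on $\C^d\otimes\C^d$, write
\begin{equation}
V(X,Y)=\Tr[V(X\otimes Y)]=\Tr(V_XY),
\end{equation}
where the second equality defines the operator $V_X$. Fix a Hilbert--Schmidt orthonormal basis $\{E_a\}$ of the Hermitian $d\times d$ matrices and put $V_a=V_{E_a}$. Then $V=\sum_aE_a\otimes V_a$, so for any $\nu\ge0$,
\begin{equation}\label{eq:parseval}
\sum_a\Tr(\nu V_a^2)=\Tr[(\I\otimes\nu)V^2].
\end{equation}

\begin{fact}[Classical shadows~\cite{HKP}]\label{fact:shadow}
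Measure $\rho$ in a Haar-random basis, let $u$ be the observed basis vector, and set $\hat\rho=(d+1)uu^\dagger-\I$. Then $\E\hat\rho=\rho$, and $\Var[\Tr(B\hat\rho)]\le3\norm B_2^2$ for all Hermitian $B$.
\end{fact}

Suppose for now that $\rho$ is drawn from a known prior $\pi$. A \emph{prior} always means a distribution on finitely many full-rank states. Write $\br=\E_\pi\rho$ and $\Delta=\rho-\br$. The \emph{two-round estimator} of $V(\Delta,\Delta)$ averages $n$ shadows and subtracts $\br$, obtaining a matrix $\hat X$. It then measures the observable $V_{\hat X}$ on $n$ fresh copies. Its output $y$ is the mean outcome minus $\Tr(V_{\hat X}\br)$.

\begin{lemma}[Error of the two-round estimator]\label{lem:two}
Averaged over the prior and the outcomes, $\E|y-V(\Delta,\Delta)|\le\sqrt3\,\sigma(V)$, where
\begin{equation}\label{eq:sigma}
\sigma(V)=\frac1n\bigl(\Tr[(\I\otimes\br)V^2]\bigr)^{1/2}
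+\Bigl(\frac1n\E_\pi\sum_a\Tr(V_a\Delta)^2\Bigr)^{1/2}
+\Bigl(\frac1n\E_\pi\norm{V_\Delta}_\infty^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho$. Given $\hat X$, the output has mean $V(\hat X,\Delta)$ and variance at most $\Tr(\rho V_{\hat X}^2)/n$. By Fact~\ref{fact:shadow}, $\hat X$ has mean $\Delta$, and its covariance matrix in the basis $\{E_a\}$ is at most $3/n$ times the identity. Hence $y$ is unbiased, and
\[
\Var[V(\hat X,\Delta)]\le\frac3n\sum_a\Tr(V_a\Delta)^2,\qquad
\E\Tr(\rho V_{\hat X}^2)\le\norm{V_\Delta}_\infty^2+\frac3n\sum_a\Tr(\rho V_a^2).
\]
Apply the law of total variance, average over $\rho$, and use Eq.~\eqref{eq:parseval}. The mean squared error is at most $3\sigma(V)^2$.
\end{proof}

Take $V=W$ with $\norm W_\infty\le1$. The first term of Eq.~\eqref{eq:sigma} is at most $\sqrt d/n$, and the third is at most $2/\sqrt n$. Both are small once $n\gg\sqrt d$. The second term is at most $2/\sqrt n$ for the swap, but it can be of order $\sqrt{d/n}$ for other $W$. This term is the obstacle to a general square-root bound.

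\section{Adaptive protocol for general two-copy observables}\label{sec:general}

We remove the obstacle in two steps. First, we measure until no further measurement says much about the next copy. Then we replace $W$ by a surrogate $V$ that has small $\sigma(V)$ and nearly the same value under the posterior. A minimax argument finally removes the prior.

\subsection{Conditioning the prior}

Let $S$ be the von Neumann entropy. A POVM $\{M_x\}$ with finitely many outcomes yields $x$ with probability $p_x=\Tr(M_x\br)$. The posterior mean is then $\br_x=\E_\pi[\Tr(M_x\rho)\rho]/p_x$. We call $S(\br)-\sum_xp_xS(\br_x)$ the \emph{gain} of the POVM, and write $J(\pi)$ for the supremum of the gain. This is the Henderson--Vedral classical correlation~\cite{HV} of the state $\E_\pi[\rho\otimes\rho]$. Making it small by conditioning is the method of information-theoretic de Finetti theorems~\cite{RT,BH}.

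\begin{lemma}[Cost of conditioning]\label{lem:cond}
Let $\eta=\log(2d)/n$. While $J(\pi)>\eta$, measure a fresh copy with a POVM of gain greater than $\eta$, and replace $\pi$ by the posterior. With probability at least $9/10$ over the prior and the outcomes, this loop ends within $10n$ steps.
\end{lemma}

\begin{proof}
Let $T$ be the number of steps, capped at $10n$. Each step lowers the entropy of the posterior mean by more than $\eta$ in conditional expectation. This entropy lies in $[0,\log d]$, so $\E T\le\eta^{-1}\log d\le n$. Markov's inequality completes the proof.
\end{proof}

A small $J(\pi)$ directly controls correlations that local measurements can see. It does not make $W(\Delta,\Delta)$ small: Haar-random pure states have $J=\cO(1/d)$ but $\Sw(\Delta,\Delta)=1-1/d$. Our main lemma says that whatever survives conditioning is visible to the two-round estimator. The proof is in Appendix~\ref{app:surrogate}.

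\begin{lemma}[Surrogate observable]\label{lem:surrogate}
Let $\eta=\log(2d)/n$, and suppose that $\gamma:=(\eta d/n)^{1/4}\le1/2$. If $J(\pi)\le\eta$ and $W$ is Hermitian with $\norm W_\infty\le1$, then there is a Hermitian $V$ with
\begin{equation}\label{eq:surrogate}
\E_\pi\bigl|W(\Delta,\Delta)-V(\Delta,\Delta)\bigr|+\sigma(V)\le232\,\gamma .
\end{equation}
\end{lemma}

\subsection{Estimating general two-copy observables}

\begin{protocol}[Estimating $\Tr(W\rho\otimes\rho)$ from a prior]\label{prot:general}
The input is $W$, a prior $\pi$, an integer $n$, and $13n$ copies of $\rho$.
\begin{enumerate}
\item Run the loop of Lemma~\ref{lem:cond}. Return $0$ if it has not ended after $10n$ steps. From now on, $\pi$, $\br$ and $\Delta$ refer to the posterior.
\item Choose $V$ as in Lemma~\ref{lem:surrogate}, and let $y$ be the two-round estimate of $V(\Delta,\Delta)$.
\item Define $G$ by $\Tr(GX)=W(\br,X)+W(X,\br)$. Measure $G$ on $n$ copies, and let $y'$ be the mean outcome minus $\Tr(G\br)$.
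\item Return $W(\br,\br)+y'+y$.
\end{enumerate}
\end{protocol}

\begin{theorem}[Estimating arbitrary two-copy observables]\label{thm:general}
Let $W$ be a Hermitian operator on $\C^d\otimes\C^d$ with $\norm W_\infty\le1$. There is a single-copy protocol that, for every state $\rho$, estimates $\Tr(W\rho\otimes\rho)$ to error $\eps$ with probability at least $1-\delta$. Its sample complexity is
\begin{equation}
\cO\Bigl(\frac{\sqrt{d\log d}}{\eps^2}\log\frac1\delta\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose $n=\cO(\sqrt{d\log d}/\eps^2)$ so that $\gamma=(d\log(2d)/n^2)^{1/4}\le\eps/8080$, and put $N=13n$. We have
\[
W(\rho,\rho)=W(\br,\br)+\Tr(G\Delta)+W(\Delta,\Delta),\qquad\norm G_\infty\le2 .
\]
Condition on any history for which the loop in Protocol~\ref{prot:general} ends. By Lemmas~\ref{lem:two} and~\ref{lem:surrogate}, the expected absolute error is at most $232\sqrt3\,\gamma+2/\sqrt n\le404\gamma$. The error therefore exceeds $\eps/2$ with conditional probability at most $1/10$. By Lemma~\ref{lem:cond}, every prior admits an $N$-copy protocol whose error exceeds $\eps/2$ with average probability at most $1/5$.

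Let $\mathcal N$ be a finite set of full-rank states that approximates every state to within $\beta=\min\{\eps/4,1/(6N)\}$ in trace norm. Associate with each $N$-copy protocol the vector in $\mathbb R^{\mathcal N}$ of its probabilities of erring by more than $\eps/2$. These vectors form a convex set, since protocols can be mixed using the seed. Suppose this set missed the open convex set of vectors with all coordinates below $1/4$. A separating functional would have non-negative coefficients. After normalization, it would be a prior under which every protocol fails with probability at least $1/4$, a contradiction. Hence one protocol fails with probability below $1/4$ on each state of $\mathcal N$.

Moving $\rho$ by $\beta$ changes the target by at most $2\beta\le\eps/2$. It changes the outcome distribution by at most $N\beta/2\le1/12$ in total variation. The same protocol thus has error at most $\eps$ with probability at least $2/3$ on every state. Take the median of $\cO(\log(1/\delta))$ independent runs.
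\end{proof}

The case $W=\Sw$ needs $\Omega(\sqrt d)$ copies~\cite{CCHL,ACQ}, so the exponent of $d$ is optimal. The use of adaptivity is also necessary, as we show in Appendix~\ref{app:nonadaptive}.

\begin{proposition}[Adaptivity is necessary]\label{prop:nonadaptive}
For every $d\ge4$, there is a Hermitian $W$ with $\norm W_\infty\le1$ such that non-adaptive single-copy protocols need $\Omega(d)$ copies to estimate $\Tr(W\rho\otimes\rho)$ to error $10^{-4}$ with probability $2/3$.
\end{proposition}

\section{Optimal estimation of non-linear expectation values}\label{sec:sharp}

We now return to $\Tr(O\rho^2)$, where an explicit non-adaptive protocol achieves the optimal dependence on all parameters.

\subsection{A Gaussian frame protocol}

The factor $\log(1/\delta)$ in Eq.~\eqref{eq:ORM} comes from repeating the whole experiment. Repetition wastes the collisions between samples from different runs. We instead use a single POVM built from independent Gaussian vectors. With a Poisson number of copies, the data attached to different vectors are independent. The median of means can then be taken over vectors, and no collision is lost. The resulting dependence on $\delta$ parallels that of classical identity testing~\cite{DGPP}.

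The observables enter through the polarization identity
\begin{equation}\label{eq:polar}
B\rho=\frac14\sum_{z\in\{\pm1,\pm\iu\}}z\,(B+z\I)\rho(B+z\I)^\dagger .
\end{equation}
Filters determined by the observable are also used in Ref.~\cite{Liu}.

\begin{protocol}[Estimating $\Tr(B_0\rho B_k\rho)$ for $k=1,\dots,M$]\label{prot:frame}
The input is an integer $n$, Hermitian $B_0,\dots,B_M$ of operator norm at most $1$, and $1536n$ copies of $\rho$. Set $m=\max\{d,n\}$, $\lambda=n/m$, $w_0=1$, and $w_k=1/M$ for $k\ge1$.
\begin{enumerate}
\item Draw independent standard complex Gaussian vectors $g_1,\dots,g_{2m}\in\C^d$, with $\E g_jg_j^\dagger=\I$. Draw $T$ from the Poisson distribution of mean $768n$. Abort if $\norm{\sum_jg_jg_j^\dagger}_\infty>24m$ or $T>1536n$.
\item Measure $T$ copies with the POVM consisting of the effects
\[
\frac{w_k}{768m}(B_k+z\I)^\dagger g_jg_j^\dagger(B_k+z\I),\qquad 1\le j\le2m,\quad 0\le k\le M,\quad z\in\{\pm1,\pm\iu\},
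\]
and one complementary effect. Let $N_{j,k,z}$ be the outcome counts.
\item Compute $a_{j,k}=(4w_k\lambda)^{-1}\sum_zzN_{j,k,z}$. For $1\le j\le m$ and $k\ge1$, set
\[
Y_{j,k}=\tfrac12\re\bigl[(a_{2j-1,0}-a_{2j,0})(a_{2j-1,k}-a_{2j,k})\bigr].
\]
\item For each $k\ge1$, return the median of means of $Y_{1,k},\dots,Y_{m,k}$, using $\lceil8\log(2M/\delta)\rceil$ groups.
\end{enumerate}
\end{protocol}

\begin{theorem}[Estimation with optimal confidence]\label{thm:frame}
For a suitable $n$ and every state $\rho$, Protocol~\ref{prot:frame} estimates all $M$ quantities $\Tr(B_0\rho B_k\rho)$ to error $\eps$ with probability at least $1-\delta$. Its sample complexity is
\begin{equation}\label{eq:frame}
\cO\Bigl(\frac{\sqrt{Md\log(M/\delta)}}{\eps}+\frac{M\log(M/\delta)}{\eps^2}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:frame}. The choice $M=1$, $B_0=\I$ and $B_1=O$ gives $\Tr(O\rho^2)$. For several observables, the counts belonging to $B_0$ are shared. The dimension-dependent term thus grows as $\sqrt{M\log M}$, whereas ORM is run once per observable.

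\subsection{A matching lower bound for every observable}

\begin{theorem}[Lower bound for every observable]\label{thm:lower}
Let $O$ be any Hermitian operator on $\C^d$ with $\norm O_\infty=1$, and let $\eps\le1/2500$. Suppose a single-copy protocol, possibly adaptive, estimates $\Tr(O\rho^2)$ to error $\eps$ with probability at least $1-\delta$ on every state. Then its sample complexity is
\begin{equation}\label{eq:lower}
\Omega\Bigl(\frac{\sqrt{d\log(1/\delta)}}{\eps}+\frac{\log(1/\delta)}{\eps^2}\Bigr).
\end{equation}
\end{theorem}

The hard instances of Refs.~\cite{CCHL,YLD,purity} hide a Haar-random pure component, which a low-rank observable barely sees. We hide a coherence between a known eigenvector of $O$ and a Haar-random direction. Squaring the state turns this coherence into weight on the known eigenvector. The proof is in Appendix~\ref{app:lower}.

\begin{corollary}[Sample complexity of non-linear expectation values]
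For every $O$ with $\norm O_\infty=1$ and every $\eps\le1/2500$, the single-copy sample complexity of $\Tr(O\rho^2)$ is $\Theta(\sqrt{d\log(1/\delta)}/\eps+\log(1/\delta)/\eps^2)$, with or without adaptivity.
\end{corollary}

\section{Applications}\label{sec:apps}

\subsection{Two-copy experiments without quantum memory}

Any experiment that acts on two copies and outputs a number in $[-1,1]$ defines an observable $W$ with $\norm W_\infty\le1$. Theorem~\ref{thm:general} estimates its mean from single copies. This covers Bell sampling followed by an arbitrary bounded function of the outcome. It also covers $\Tr[\Phi(\rho)\Psi(\rho)]$ for known channels $\Phi,\Psi$ with a common output space, by taking $W=(\Phi^\dagger\otimes\Psi^\dagger)(\Sw)$. The cost does not depend on the output dimension.

\subsection{Distributed estimation}

The next statement extends distributed inner product estimation~\cite{ALL,AS} to all bipartite observables.

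\begin{corollary}[Distributed estimation of any observable]
Two parties holding copies of $\rho_A$ and $\rho_B$ on $\C^d$ can estimate $\Tr(W\rho_A\otimes\rho_B)$, for any Hermitian $W$ with $\norm W_\infty\le1$, using local single-copy measurements and classical communication. The sample complexity is $\cO(\sqrt{d\log d}\,\eps^{-2}\log(1/\delta))$.
\end{corollary}

\begin{proof}
Let $\rho=\frac12(\rho_A\oplus\rho_B)$. A measurement of $\rho$ is simulated by letting a fair coin decide which party measures. Let $W'$ act as $W$ on the first summand tensored with the second, and as zero elsewhere. Then $\Tr(W'\rho\otimes\rho)=\frac14\Tr(W\rho_A\otimes\rho_B)$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Error-mitigated fidelities}

Virtual distillation towards a known pure target $\psi$ uses the quantity $\langle\psi|\rho^2|\psi\rangle$. Theorem~\ref{thm:lower} shows that it needs $\Omega(\sqrt d/\eps)$ single copies for every $\psi$. The dimension dependence of the braiding and stabilizer-fidelity protocols of Ref.~\cite{Du} is therefore optimal. The rate of CBNE~\cite{CBNE} for this quantity is optimal in both $d$ and $\eps$.

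\section{Summary and outlook}\label{sec:outlook}

We have shown that at constant error no bounded quadratic property is harder than the purity, up to a factor $\sqrt{\log d}$. For $\Tr(O\rho^2)$, we have determined the sample complexity up to universal constants for every observable.

Our results concern the number of copies. The protocol of Theorem~\ref{thm:general} is obtained by a minimax argument, and Protocol~\ref{prot:frame} uses a generic POVM. We do not claim efficient circuits for either. For general $W$, we do not know whether the factor $\sqrt{\log d}$ can be removed, or whether $\eps^{-2}$ can be replaced by $\eps^{-1}$ in the dimension-dependent term. General observables on three or more copies also remain open. There the exponent of $d$ is at least $2/3$~\cite{Liu}.

\appendix

\section{Preliminaries}

We write $\KL$ for the classical relative entropy and $S(\cdot\Vert\cdot)$ for the quantum one. We use the Donsker--Varadhan inequality
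\begin{equation}\label{eq:DV}
\E_Pf\le\KL(P\Vert Q)+\log\E_Q\exp(f).
\end{equation}
If a test distinguishes $P$ from $Q$ with both error probabilities at most $\delta\le1/3$, data processing gives
\begin{equation}\label{eq:test}
\KL(P\Vert Q)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac15\log\frac1\delta .
\end{equation}

\begin{fact}[Median of means~\cite{LM}]\label{fact:mom}
Let $0<\alpha\le1/3$. Split $m\ge\lceil8\log(1/\alpha)\rceil$ i.i.d.\ real variables of variance $v$ into $\lceil8\log(1/\alpha)\rceil$ equal groups, discarding the remainder. With probability at least $1-\alpha$, the median of the group means is within $\cO(\sqrt{v\log(1/\alpha)/m})$ of the expectation.
\end{fact}

\begin{fact}[Gaussian matrices~\cite{DS}]\label{fact:gauss}
A $p\times q$ matrix of independent real standard Gaussians has operator norm above $\sqrt p+\sqrt q+t$ with probability at most $\exp(-t^2/2)$.
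\end{fact}

\section{Additional analysis on estimating two-copy observables}\label{app:surrogate}

Throughout this appendix, $J(\pi)\le\eta$ and expectations are over $\rho\sim\pi$. For Hermitian $A,B$, put $\Cov(A,B)=\E[\Tr(A\Delta)\Tr(B\Delta)]$. For a positive definite $\nu$, put
\[
L(B)=\tfrac12(\nu B+B\nu),\qquad\langle A,B\rangle_\nu=\Tr[A\,L(B)],\qquad\norm B_\nu^2=\Tr(\nu B^2).
\]
The inverse $L^{-1}(X)=2\int_0^\infty e^{-s\nu}Xe^{-s\nu}\,ds$ is a positive map, and $L^{-1}(\nu)=\I$.

Two devices are borrowed from analysis. Choosing $\nu$ by duality is a change of density in the style of Pietsch domination~\cite{Pisier}. Equation~\eqref{eq:DF} below is an inequality of Doeblin--Fortet type, a standard way to control the eigenvectors that belong to large eigenvalues~\cite{Hennion}.

\subsection{The covariance after conditioning}

\begin{lemma}[Reference operator]\label{lem:ref}
There is $\nu\ge\br$ with $\Tr\nu\le2$ such that, for all $M\ge0$ and all Hermitian $B$,
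\begin{equation}\label{eq:ref}
|\Cov(M,B)|\le\bigl(\eta\norm B_\infty+2\sqrt\eta\,\norm B_\nu\bigr)\Tr(\nu M).
\end{equation}
\end{lemma}

\begin{proof}
For a nonzero $M\ge0$, let $p_M=\Tr(M\br)$, $\br_M=\E[\Tr(M\rho)\rho]/p_M$, and $j(M)=p_MS(\br_M\Vert\br)$. Set $j(0)=0$. The function $j$ is non-negative and positively homogeneous, and the gain of a POVM equals $\sum_xj(M_x)$.

Let $g(M)$ be the supremum of $\sum_xj(M_x)$ over finite decompositions $M=\sum_xM_x$ with $M_x\ge0$. Rescaling a decomposition and completing it to a POVM shows that $g(M)\le\eta\norm M_\infty$. The function $g$ is homogeneous and superadditive, hence concave. It therefore has a supergradient $\Lambda$ at the interior point $\I$. By homogeneity, $\Tr\Lambda=g(\I)\le\eta$ and $j(M)\le g(M)\le\Tr(\Lambda M)$ for all $M\ge0$. In particular $\Lambda\ge0$. Set $\nu=\br+\Lambda/\eta$, so that $p_M\le\Tr(\nu M)$ and $j(M)\le\eta\Tr(\nu M)$.

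Let $M,B\neq0$ and $0<s\le1/\norm B_\infty$. Measure $B$ and apply Eq.~\eqref{eq:DV} and data processing. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
s\Tr[B(\br_M-\br)]\le S(\br_M\Vert\br)+s^2\Tr(\br B^2).
\]
As $\Cov(M,B)=p_M\Tr[B(\br_M-\br)]$, this gives $\Cov(M,B)\le(\eta/s+s\norm B_\nu^2)\Tr(\nu M)$. Take $1/s=\norm B_\infty+\norm B_\nu/\sqrt\eta$, and repeat the argument for $-B$.
\end{proof}

Fix this $\nu$. Define a positive semidefinite operator $\Gamma$ on Hermitian matrices by $\langle A,\Gamma B\rangle_\nu=\Cov(A,B)$. Let $\{A_k\}$ be an orthonormal eigenbasis for this inner product, with eigenvalues $\omega_k$. Given a threshold $\tau$, let $H=\{k:\omega_k\ge\tau\}$ and $\mathcal A=\operatorname{span}_{\mathbb R}\{A_k:k\in H\}$. Define the \emph{high part} of a Hermitian $X$ by
\begin{equation}
X^\hi=\sum_{k\in H}\Tr(A_kX)\,L(A_k).
\end{equation}
Let $Q$ be the $\langle\cdot,\cdot\rangle_\nu$-orthogonal projection onto the complement of $\mathcal A$. Then
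\begin{equation}\label{eq:low}
\Tr[B(X-X^\hi)]=\Tr[(QB)X],\qquad\norm{QB}_\nu\le\norm B_\nu,\qquad\Cov(QB,QB)\le\tau\norm B_\nu^2 .
\end{equation}

\begin{lemma}[Directions of large variance]\label{lem:high}
Let $\tau\ge2\eta$ and $\kappa=4\sqrt\eta/\tau$. For all Hermitian $X$ and all $M\ge0$,
\begin{align}
\sum_{k\in H}\Tr(A_kX)^2&\le\kappa^2\norm X_1^2,\label{eq:high1}\\
\E\bigl[\Tr(M\Delta^\hi)^2\bigr]&\le\frac{16\eta}{\tau}\Tr(\nu M)^2.\label{eq:high2}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $H$ is nonempty. Since $\Cov(M,B)=\Tr[M\,L(\Gamma B)]$, Lemma~\ref{lem:ref} says that $-c\nu\le L(\Gamma B)\le c\nu$, where $c$ is the bracket in Eq.~\eqref{eq:ref}. Applying the positive map $L^{-1}$ gives
\begin{equation}\label{eq:DF}
\norm{\Gamma B}_\infty\le\eta\norm B_\infty+2\sqrt\eta\,\norm B_\nu .
\end{equation}
Let $\kappa_0$ be the maximum of $\norm B_\infty/\norm B_\nu$ over nonzero $B\in\mathcal A$. Each such $B$ equals $\Gamma B'$ for some $B'\in\mathcal A$ with $\norm{B'}_\nu\le\norm B_\nu/\tau$. Equation~\eqref{eq:DF} yields $\kappa_0\le(\eta\kappa_0+2\sqrt\eta)/\tau$, and hence $\kappa_0\le\kappa$. Thus $\Tr(BX)\le\kappa\norm B_\nu\norm X_1$ for $B\in\mathcal A$, which is Eq.~\eqref{eq:high1}.

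Next, put $m_k=\langle M,A_k\rangle_\nu$ and $B=\sum_{k\in H}m_kA_k$. The left side of Eq.~\eqref{eq:high2} is
\[
q:=\sum_{k\in H}\omega_km_k^2=\Cov(M,B),
\]
and $\norm B_\nu^2\le q/\tau$. Since $\eta\kappa\le2\sqrt\eta$, Eq.~\eqref{eq:ref} gives
\[
q\le4\sqrt\eta\,\norm B_\nu\Tr(\nu M)\le4\sqrt{\eta q/\tau}\,\Tr(\nu M).
\]
This is Eq.~\eqref{eq:high2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

Take $\tau=\eta/\gamma^2$. From $\gamma^4=\eta d/n$, $\gamma\le1/2$ and $\eta n\ge1$, we have $\tau\ge2\eta$ and
\begin{equation}\label{eq:params}
\sqrt{\frac\eta\tau}=\sqrt{\frac{\tau d}n}=\gamma,\qquad\frac{\sqrt d}n\le\gamma,\qquad\frac1{\sqrt n}\le\gamma,\qquad\frac\kappa{\sqrt n}=\frac{4\gamma}{\sqrt{\tau n}}\le4\gamma .
\end{equation}

\paragraph{Step 1: duality.}
Consider tuples $(\xi,D_0,Z,Z')$. Here $\xi$ is a real function of $\rho$, $Z$ and $Z'$ are Hermitian-matrix-valued functions of $\rho$, and $D_0$ is a Hermitian operator on $\C^d\otimes\C^d$. We require
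\begin{equation}\label{eq:dualset}
\begin{gathered}
|\xi|\le1,\qquad\E\norm Z_2^2\le\frac1n,\qquad\E\norm{Z'}_1^2\le\frac1n,\\
\Tr(VD_0)\le\frac1n\bigl(\Tr[(\I\otimes\br)V^2]\bigr)^{1/2}\quad\text{for all Hermitian }V.
\end{gathered}
\end{equation}
These tuples form a compact convex set in finite dimensions. By norm duality, the left side of Eq.~\eqref{eq:surrogate} is the maximum over this set of
\[
\Tr\bigl(W\,\E[\xi\Delta\otimes\Delta]\bigr)+\Tr\Bigl[V\bigl(D_0+\E[Z\otimes\Delta]+\E[\Delta\otimes Z']-\E[\xi\Delta\otimes\Delta]\bigr)\Bigr].
\]
The infimum of that maximum over $V$ is attained, because $\sigma$ is a norm. The expression is affine in $V$ and in the tuple, so the minimax theorem~\cite{Sion} allows us to exchange the infimum and the maximum. The inner infimum is then $-\infty$ unless
\begin{equation}\label{eq:constraint}
\E[\xi\Delta\otimes\Delta]=D_0+\E[Z\otimes\Delta]+\E[\Delta\otimes Z'].
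\end{equation}
It remains to show that Eqs.~\eqref{eq:dualset} and~\eqref{eq:constraint} imply $\Tr(W\,\E[\xi\Delta\otimes\Delta])\le232\gamma$.

\paragraph{Step 2: splitting a symmetric operator.}
Define
\begin{equation}\label{eq:D}
D=\E[\xi\Delta\otimes\Delta-\Delta\otimes Z'-Z'\otimes\Delta]=D_0+\E[(Z-Z')\otimes\Delta].
\end{equation}
The first expression shows that $\Sw D\Sw=D$. Since $\norm\Delta_1\le2$, it also shows that
\begin{equation}\label{eq:Dclose}
\norm{D-\E[\xi\Delta\otimes\Delta]}_1\le4/\sqrt n\le4\gamma .
\end{equation}
Split the second tensor factor of $D$ into its high part and the rest. This gives $D=D_1-D_2+D_3$, where
\begin{align*}
D_1&=\E[T\otimes\Delta^\hi], & T&=\xi\Delta-Z',\\
D_2&=\E[\Delta\otimes(Z')^\hi]=\sum_{k\in H}Y_k\otimes L(A_k), & Y_k&=\E[\Tr(A_kZ')\Delta],
\end{align*}
and $D_3$ is obtained by applying $X\mapsto X-X^\hi$ to the second factor of $D$. Note that $\E\norm T_1^2\le9$.

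Let $R=(\sum_{k\in H}Y_k^2)^{1/2}$. Its trace is the trace norm of the block column $(Y_k)_{k\in H}$. This column is the expectation of the vector $(\Tr(A_kZ'))_{k\in H}$ tensored with $\Delta$. The triangle inequality and Eq.~\eqref{eq:high1} give
\begin{equation}\label{eq:R}
\Tr R\le2\kappa\,\E\norm{Z'}_1\le8\gamma .
\end{equation}
Set $\zeta=\nu+\I/d+R/\Tr R$, omitting the last term if $R=0$. Then $\Tr\zeta\le4$. Put $\mu=\zeta\otimes\zeta$ and $\norm V_\mu^2=\Tr(\mu V^2)$, so that $\norm W_\mu\le4$. The dual norm $\norm\cdot_*$ on Hermitian operators comes from the inner product
\begin{equation}\label{eq:star}
\langle F,F'\rangle_*=\sum_{\alpha,\beta}\frac{2F_{\alpha\beta}F'_{\beta\alpha}}{\mu_\alpha+\mu_\beta},
\end{equation}
written in an eigenbasis of $\mu$. Conjugation by $\Sw$ preserves this inner product.

\paragraph{Step 3: $D_2$ and $D_3$ are small.}
Let $V$ be Hermitian with $\norm V_\mu\le1$. Since $\I\otimes\nu\le d\,\mu$, Eq.~\eqref{eq:parseval} gives $\sum_a\norm{V_a}_\nu^2\le d$. By Eq.~\eqref{eq:low}, $\Tr(VD_3)=\Tr(V'D)$ with $V'=\sum_aE_a\otimes QV_a$. Use the second expression in Eq.~\eqref{eq:D}, the constraints~\eqref{eq:dualset}, the bound $\br\le\nu$, and the Cauchy--Schwarz inequality:
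\[
\Tr(VD_3)\le\frac1n\Bigl(\sum_a\norm{QV_a}_\nu^2\Bigr)^{1/2}+\frac2{\sqrt n}\Bigl(\sum_a\Cov(QV_a,QV_a)\Bigr)^{1/2}
\le\frac{\sqrt d}n+2\sqrt{\frac{\tau d}n}.
\]
Hence $\norm{D_3}_*\le3\gamma$.

For $D_2$, put $U=\sum_{k\in H}\zeta^{-1/2}Y_k\otimes\nu^{1/2}A_k$. Since $\zeta\otimes\nu\le\mu$,
\[
\Tr(VD_2)=\re\Tr\bigl[V(\zeta^{1/2}\otimes\nu^{1/2})U\bigr]\le\norm U_2 .
\]
The matrix $(\Tr(A_k\nu A_l))_{k,l}$ and its complex conjugate are positive semidefinite, and their sum is twice the identity. Each is therefore at most twice the identity. It follows that
\[
\norm U_2^2=\sum_{k,l\in H}\Tr(Y_k\zeta^{-1}Y_l)\Tr(A_k\nu A_l)\le2\Tr(\zeta^{-1}R^2)\le2(\Tr R)^2 .
\]
The last step uses $R^{1/2}\zeta^{-1}R^{1/2}\le(\Tr R)\I$, which follows from $R\le(\Tr R)\zeta$. By Eq.~\eqref{eq:R}, $\norm{D_2}_*\le12\gamma$. Altogether,
\begin{equation}\label{eq:r}
r:=\norm{D-D_1}_*\le15\gamma .
\end{equation}

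\paragraph{Step 4: $D_1$ has small overlap with its swap.}
For real $s$, let $\Phi_s(X)=\zeta^{-1/2+\iu s}X\zeta^{-1/2-\iu s}$. If $X\ge0$, then $\Phi_s(X)\ge0$ and $\Tr[\nu\Phi_s(X)]\le\Tr[\zeta\Phi_s(X)]=\Tr X$. For a fixed Hermitian $X$, apply Eq.~\eqref{eq:high2} to the images of its positive and negative parts. Minkowski's inequality gives
\begin{equation}\label{eq:rot}
\E\bigl[\Tr(\Phi_s(X)\Delta^\hi)^2\bigr]\le16\gamma^2\norm X_1^2 .
\end{equation}
The Fourier transform of the hyperbolic secant gives, for $a,b>0$,
\[
\frac2{a+b}=\int_{\mathbb R}a^{-1/2+\iu s}\,b^{-1/2-\iu s}\frac{ds}{\cosh(\pi s)},
\]
where $ds/\cosh(\pi s)$ is a probability measure. Insert this in Eq.~\eqref{eq:star}. With $(\tilde T,\tilde\Delta)$ an independent copy of $(T,\Delta)$, we get
\[
\langle D_1,\Sw D_1\Sw\rangle_*=\int_{\mathbb R}\E\Bigl[\Tr\bigl(\Phi_s(T)\tilde\Delta^\hi\bigr)\Tr\bigl(\Phi_{-s}(\tilde T)\Delta^\hi\bigr)\Bigr]\frac{ds}{\cosh(\pi s)} .
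\]
By Eq.~\eqref{eq:rot} and independence, each of the two traces has second moment at most $16\gamma^2\E\norm T_1^2\le144\gamma^2$. The Cauchy--Schwarz inequality yields $\langle D_1,\Sw D_1\Sw\rangle_*\le144\gamma^2$.

On the other hand, $D_1$ is at distance $r$ from the swap-invariant operator $D$, so
\[
\langle D_1,\Sw D_1\Sw\rangle_*\ge\norm D_*^2-2r\norm D_*-r^2=(\norm D_*-r)^2-2r^2 .
\]
With Eq.~\eqref{eq:r}, this gives $\norm D_*\le12\gamma+3r\le57\gamma$. By Eq.~\eqref{eq:Dclose},
\[
\Tr\bigl(W\,\E[\xi\Delta\otimes\Delta]\bigr)\le\norm W_\mu\norm D_*+4\gamma\le232\gamma ,
\]
as Step 1 required.\qed

\section{Additional analysis on the Gaussian frame protocol}\label{app:frame}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
We have $\sum_kw_k=2$, there are four values of $z$, and $\norm{B_k+z\I}_\infty^2\le4$. If the protocol does not abort, the listed effects sum to at most $2\cdot4\cdot4\cdot24m/(768m)$ times $\I$. The POVM is therefore valid.

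Apply Fact~\ref{fact:gauss} with $t=\sqrt m$ to the real and imaginary parts of the matrix with columns $\sqrt2\,g_j$. Since $d\le m$, we get $\norm{\sum_jg_jg_j^\dagger}_\infty\le2(2+\sqrt2)^2m<24m$, except with probability $2e^{-m/2}$. A Chernoff bound gives $\Pr[T>1536n]\le e^{-n}$. The protocol thus aborts with probability at most $3e^{-n/2}$.

Consider an ideal experiment in which, given any values of the $g_j$, the counts are independent Poisson variables with means
\[
w_k\lambda\,g_j^\dagger(B_k+z\I)\rho(B_k+z\I)^\dagger g_j .
\]
By Poisson splitting, the real and ideal experiments can be coupled to agree whenever there is no abort. In the ideal experiment, $Y_{1,k},\dots,Y_{m,k}$ are i.i.d.\ over the joint randomness of the vectors and the counts.

By Eq.~\eqref{eq:polar}, $a_{j,k}$ has conditional mean $g_j^\dagger B_k\rho g_j$. Wick's formula states that $\E[(g^\dagger Xg)(g^\dagger X'g)]=\Tr X\Tr X'+\Tr(XX')$ for arbitrary matrices $X,X'$. Taking differences of two independent vectors cancels the product of traces. Hence $\E Y_{j,k}=\re\Tr(B_0\rho B_k\rho)=\Tr(B_0\rho B_k\rho)$.

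For the variance, note that the total count $\sum_z(N_{1,k,z}+N_{2,k,z})$ is conditionally Poisson with mean $w_k\lambda s_k$, where
\[
s_k=4\sum_{j=1,2}g_j^\dagger(B_k\rho B_k+\rho)g_j .
\]
This total bounds $4w_k\lambda|a_{1,k}-a_{2,k}|$. Since $w_k\lambda\le1$,
\[
\E\bigl[|a_{1,k}-a_{2,k}|^2\bigm|g_1,g_2\bigr]\le\frac{s_k+s_k^2}{w_k\lambda}.
\]
The variable $s_k$ is a non-negative combination of unit exponential variables with total weight at most $16$, so $\E s_k^4=\cO(1)$. The counts with indices $0$ and $k\ge1$ are conditionally independent. The Cauchy--Schwarz inequality now gives $\E Y_{1,k}^2=\cO(M/\lambda^2)$.

Let $\ell=\log(2M/\delta)$. Apply Fact~\ref{fact:mom} with $\alpha=\delta/(2M)$ and take a union bound. With probability at least $1-\delta/2$, all $M$ errors are
\[
\cO\Bigl(\frac{\sqrt{M\ell m}}{n}\Bigr)=\cO\Bigl(\frac{\sqrt{Md\ell}}n+\sqrt{\frac{M\ell}n}\Bigr).
\]
Choose $n$ to be a sufficiently large constant multiple of $\sqrt{Md\ell}/\eps+M\ell/\eps^2$. The errors are then at most $\eps$, the condition on $m$ in Fact~\ref{fact:mom} holds, and $3e^{-n/2}\le\delta/2$.
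\end{proof}

\section{Lower-bound analysis for sample complexity}\label{app:lower}

We may refine every POVM into rank-one effects $uu^\dagger$ with unnormalized vectors $u$, since the protocol can ignore the extra information. We fix the random seed; the divergence bounds hold for each seed and can be averaged. For continuous outcomes, sums over $u$ are read as integrals.

\subsection{Detecting a hidden coherence}

Let $e$ be a unit vector, and let $\mathcal V$ be an $m$-dimensional subspace orthogonal to $e$, with projector $\Pi$. For $0<\theta<1$ and $\phi\in\mathcal V$, define
\begin{equation}\label{eq:hard}
\rho_0=(1-\theta)ee^\dagger+\frac\theta m\Pi,\qquad\psi_\phi=\sqrt{1-\theta}\,e+\sqrt\theta\,\phi,\qquad\rho_\phi=\tfrac12\bigl(\rho_0+\psi_\phi\psi_\phi^\dagger\bigr).
\end{equation}
We restrict all effects to $\C e\oplus\mathcal V$. For a given protocol, let $P_t$ be the law of the first $t$ outcomes on $\rho_0$. Let $Q_t$ be their law on $\rho_\phi$, where the Haar-random unit vector $\phi\in\mathcal V$ is drawn once.

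\begin{lemma}[Divergence of the transcripts]\label{lem:kl}
If $12\theta N\le m$, then $\KL(P_N\Vert Q_N)\le6\theta^2N^2/m$.
\end{lemma}

\begin{proof}
\emph{The mean degree of a transcript.}
The likelihood of a transcript $u_1,\dots,u_t$ is
\[
\mathcal L(\phi)=\prod_{s\le t}u_s^\dagger\rho_\phi u_s=\sum_{A\subseteq\{1,\dots,t\}}c_A|F_A(\phi)|^2,\qquad F_A(\phi)=\prod_{s\in A}u_s^\dagger\psi_\phi ,
\]
where the $c_A\ge0$ do not depend on $\phi$. Each $F_A$ is a holomorphic polynomial. Let $F_{A,k}$ be its homogeneous part of degree $k$. Parts of different degrees are orthogonal under the Haar measure, so
\[
w_k=\frac{\sum_Ac_A\E_\phi|F_{A,k}|^2}{\E_\phi\mathcal L}
\]
is a probability distribution on degrees. Its mean $\bar k=\sum_kkw_k$ is a function of the transcript.

For $r>0$, we have $\E_\phi\mathcal L(r\phi)=(\E_\phi\mathcal L)\sum_kw_kr^{2k}$. Sum this over transcripts, starting with the last outcome. Completeness of each POVM gives
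\[
\E_{Q_t}\sum_kw_kr^{2k}=(\Tr\rho_{r\phi})^t=\bigl(1+\theta(r^2-1)/2\bigr)^t .
\]
Taking $r^2=\exp(1)$ and using Jensen's inequality, we get $\E_{Q_t}\exp(\bar k)\le\exp(\theta t)$. With $K_t=\KL(P_t\Vert Q_t)$, Eq.~\eqref{eq:DV} gives
\begin{equation}\label{eq:kbar}
\E_{P_t}\bar k\le K_t+\theta t .
\end{equation}

\emph{Posterior moments.}
Let $v$ and $\Sigma$ be the means of $\phi$ and $\phi\phi^\dagger$ under the posterior density $\mathcal L/\E_\phi\mathcal L$. We claim that
\begin{equation}\label{eq:post}
\norm v^2\le\bar k/m,\qquad\norm{\Sigma-\Pi/m}_1\le2\bar k/m .
\end{equation}
In any orthonormal coordinates on $\mathcal V$, the monomials $\phi^\alpha$ are orthogonal. Moreover, $\E_\phi|\phi^\alpha|^2=\alpha!/[m(m+1)\cdots(m+|\alpha|-1)]$~\cite{Rudin}. Let $F$ and $F'$ be homogeneous of degrees $k$ and $k-1$. Expanding in monomials gives
\begin{gather*}
\E_\phi|\phi_iF|^2\ge\frac{\E_\phi|F|^2}{m+k},\qquad
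\E_\phi[\phi_iF'\,\overline F]=\frac{\E_\phi[F'\,\overline{\partial_iF}]}{m+k-1},\\
\sum_i\E_\phi|\partial_iF|^2=k(m+k-1)\,\E_\phi|F|^2,
\end{gather*}
where the second relation assumes $k\ge1$.

By phase invariance, only pairs of equal degree contribute to $\Sigma$. The first relation holds in every orthonormal basis, so
\[
\Sigma\ge\sum_k\frac{w_k}{m+k}\,\Pi\ge\Bigl(\frac1m-\frac{\bar k}{m^2}\Bigr)\Pi .
\]
Since $\Sigma-\Pi/m$ is traceless, the second bound in Eq.~\eqref{eq:post} follows.

Only pairs of adjacent degrees contribute to $v$. By the last two relations, the vector $\E_\phi[\phi F'\overline F]$ has squared norm at most $(k/m)\,\E_\phi|F|^2\,\E_\phi|F'|^2$. Applying the Cauchy--Schwarz inequality over $A$ and then over $k$, we obtain
\[
\norm v\le\sum_{k\ge1}\sqrt{kw_kw_{k-1}/m}\le\sqrt{\bar k/m}.
\]

\emph{One further measurement.}
Given the transcript, the next outcome has probability $p(u)=u^\dagger\rho_0u$ under $P_{t+1}$. Under $Q_{t+1}$ it has probability $q=p+a+b$, where
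\[
a(u)=\sqrt{\theta(1-\theta)}\,\re[(u^\dagger v)(e^\dagger u)],\qquad b(u)=\frac\theta2\,u^\dagger(\Sigma-\Pi/m)u .
\]
Since $\rho_\phi\ge\rho_0/2$, we have $q\ge p/2$, so every $K_t$ is finite. For $x\ge-1/2$, we have $x-\log(1+x)\le\min\{x^2,|x|\}$. If $x=x_1+x_2$, this minimum is at most $4x_1^2+2|x_2|$, as one sees by comparing $|x_1|$ with $|x_2|$. Take $x_1=a/p$ and $x_2=b/p$, and use $p(u)\ge(1-\theta)|e^\dagger u|^2$. Then
\[
\KL(p\Vert q)\le\sum_u\Bigl(\frac{4a(u)^2}{p(u)}+2|b(u)|\Bigr)\le4\theta\norm v^2+\theta\norm{\Sigma-\Pi/m}_1\le\frac{6\theta\bar k}m .
\]
The chain rule and Eq.~\eqref{eq:kbar} give $K_{t+1}-K_t\le(6\theta/m)(K_t+\theta t)$. Since $K_t$ is non-decreasing, summing over $t<N$ yields $K_N\le(6\theta N/m)K_N+3\theta^2N^2/m$. The lemma follows because $6\theta N/m\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Replacing $O$ by $-O$ if necessary, assume that $1$ is an eigenvalue. Let $N$ be the number of copies, and put $\ell=\log(1/\delta)$.

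First take orthonormal eigenvectors $e_1,e_2$ with eigenvalues $1$ and $o\in[-1,1]$. On the state $pe_1e_1^\dagger+(1-p)e_2e_2^\dagger$, the target is $p^2+o(1-p)^2$. Its derivative is at least $1$ for $p\ge3/4$. The protocol therefore distinguishes $p=3/4$ from $p=3/4+3\eps$. These two states have relative entropy $\cO(\eps^2)$, so Eq.~\eqref{eq:test} gives $N=\Omega(\ell/\eps^2)$. If $d<4$ or $\ell>d$, then $\sqrt{d\ell}\le2\ell$ and the theorem follows. Assume from now on that $d\ge4$ and $\ell\le d$.

We choose $e$ and $\mathcal V$ from an eigenbasis of $O$. If at least $d/2$ eigenvalues are at least $-1/2$, let $e$ have eigenvalue $1$ and let the other eigenvectors of this group span $\mathcal V$. Otherwise, more than $d/2$ eigenvalues are below $-1/2$. In that case let $e$ be one of their eigenvectors and let the others span $\mathcal V$. In both cases $m\ge d/2-1\ge d/4$, and
\begin{equation}
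|e^\dagger Oe+\phi^\dagger O\phi|\ge\tfrac12\qquad\text{for all unit }\phi\in\mathcal V .
\end{equation}

Use the states in Eq.~\eqref{eq:hard} with $\theta=25\eps\le1/100$. The operator $O$ is block diagonal on $\C e\oplus\mathcal V$. The off-diagonal block of $\rho_\phi$ is $\frac12\sqrt{\theta(1-\theta)}\,\phi$. The $\mathcal V$-blocks $R_\phi$ and $R_0$ of the two states are positive with trace $\theta$. Hence
\[
\Tr(O\rho_\phi^2)-\Tr(O\rho_0^2)=\frac{\theta(1-\theta)}4\bigl(e^\dagger Oe+\phi^\dagger O\phi\bigr)+\Tr[O(R_\phi^2-R_0^2)] .
\]
For every unit $\phi\in\mathcal V$, this has absolute value at least $\theta(1-\theta)/8-2\theta^2\ge\theta/10>2\eps$.

Checking whether the estimate is within $\eps$ of $\Tr(O\rho_0^2)$ thus distinguishes $P_N$ from $Q_N$ with both error probabilities at most $\delta$. By Eq.~\eqref{eq:test} and Lemma~\ref{lem:kl}, either $N>m/(12\theta)$ or $N\ge\sqrt{m\ell/30}/\theta$. Since $\ell\le d\le4m$, both cases give $N=\Omega(\sqrt{d\ell}/\eps)$. Together with the first bound, this proves Eq.~\eqref{eq:lower}.\qed

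\subsection{Proof of Proposition~\ref{prop:nonadaptive}}\label{app:nonadaptive}

We use random observables, as in the shadow tomography lower bound of Ref.~\cite{CCHL}, and let the state itself specify which one is to be measured.

Put $m=\lfloor d/2\rfloor\ge2$. Let $G_1,\dots,G_m$ be independent real symmetric $m\times m$ matrices with zero diagonal and independent random signs above it. For unit $x,y\in\mathbb R^m$, Hoeffding's inequality gives
\[
\Pr\Bigl[\Bigl|\sum_jx_j\,y^{\mathsf T}G_jy\Bigr|>5\sqrt m\Bigr]\le2\exp(-25m/4).
\]
Take a union bound over $1/4$-nets of size at most $9^m$ for $x$ and for $y$. Passing from the nets to the spheres costs factors $4/3$ and $2$. Some choice of the matrices therefore satisfies $\norm{\sum_jx_jG_j}_\infty\le14\sqrt m$ for all unit $x$. The observables $O_j=G_j/(14\sqrt m)$ are traceless, and for all $u\in\C^m$ they satisfy
\[
\norm{O_j}_\infty\le1,\qquad\Tr(O_j^2)=\frac{m-1}{196},\qquad\sum_j(u^\dagger O_ju)^2\le\norm u^4 .
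\]

On $\C^m\oplus\C^m\subseteq\C^d$, define
\[
\rho_{j,\pm}=\tfrac12|j\rangle\langle j|\oplus\frac{\I\pm O_j/2}{2m},\qquad W=\sum_j\bigl(|j\rangle\langle j|\oplus0\bigr)\otimes(0\oplus O_j).
\]
Then $\norm W_\infty\le1$ and $W(\rho_{j,\pm},\rho_{j,\pm})=\pm(m-1)/(1568m)$. An estimate with error $10^{-4}$ determines the sign.

Consider a rank-one effect whose vector has component $u$ in the second summand. Its probabilities under $\rho_{j,+}$ and $\rho_{j,-}$ differ by $u^\dagger O_ju/(2m)$, and both are at least $\norm u^2/(4m)$. For a fixed POVM, the $\chi^2$-divergence averaged over $j$ is therefore at most
\[
\frac1m\sum_j\sum_{u\ne0}\frac{(u^\dagger O_ju)^2}{m\norm u^2}\le\frac1{m^2}\sum_u\norm u^2=\frac1m .
\]
The relative entropy is at most the $\chi^2$-divergence, and it adds over the copies in a non-adaptive protocol. After averaging over the seed, some $j$ has transcript divergence at most $N/m$. Equation~\eqref{eq:test} gives $N=\Omega(d)$.\qed

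\end{document}
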